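\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bmax}{\beta^{\max}_{\epsilon,\alpha}}
\newcommand{\rbmax}{\mathring{\beta}^{\max}_{\epsilon,\alpha}}
\newcommand{\rate}{\frac{\epsilon}{\ln\frac1\epsilon}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}

\begin{document}

\title{Erasure Robustness of Gaussian Random Matrices by Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we give a short elementary proof of the theorem of Han and Xu that the largest fraction of rows which can be arbitrarily erased from a Gaussian random matrix, at norm distortion $\epsilon$, has order $\epsilon/\ln\frac1\epsilon$. The lower bound comes from Markov's inequality for truncated squares, and the upper bound from the law of large numbers. The proof covers the whole original range of parameters and improves all the constants. As a consequence, we find the exact constant as $\epsilon\to0^+$. The same truncation also determines the optimal distortion levels for a given erasure ratio.
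\end{abstract}

\maketitle

\section{Introduction and Motivations}

In this paper we revisit the results of Han and Xu \cite{HX} on Gaussian dimensionality reduction when an adversary deletes some of the measurements. Our aim is to prove them using only sums of independent random variables.

Let $A\in\R^{m\times n}$ have i.i.d.\ $\cN(0,1)$ entries, and fix a unit vector $x_0\in\R^n$. For $T\subseteq\{1,\ldots,m\}$, let $A_T$ consist of the rows of $A$ indexed by $T$. Given an erasure ratio $0\le\beta<1$, we call $T$ \emph{admissible} if $|T^c|\le\beta m$. The two natural normalizations lead to the events
\begin{align*}
\Omega_{\epsilon,\beta}&:=\Big\{\big|\tfrac1{|T|}\|A_Tx_0\|^2-1\big|\le\epsilon\ \text{ for all admissible }T\Big\},\\
\mathring\Omega_{\epsilon,\beta}&:=\Big\{\big|\tfrac1{m}\|A_Tx_0\|^2-1\big|\le\epsilon\ \text{ for all admissible }T\Big\}.
\end{align*}
Put $h(\epsilon):=\epsilon^2/4-\epsilon^3/6$ for $0<\epsilon<1$. When $\beta=0$, these events have probability at least $1-2e^{-h(\epsilon)m}$, which is the usual route to the Johnson--Lindenstrauss lemma (see \cite{A,DG}). A bound of this kind for $\beta>0$ makes that lemma and the restricted isometry property robust against erasures (see \cite{HX,VX}). Two problems are posed in \cite{HX}.
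\begin{itemize}
\item[] \textbf{Problem 1.} For a given distortion $\epsilon$, how large can the erasure ratio be?
\item[] \textbf{Problem 2.} For a given erasure ratio $\beta$, how small can the distortion be?
\end{itemize}

We begin with Problem 1. For $0<\alpha<1$, set
\[
\bmax:=\sup\big\{0\le\beta<1:\ \PP(\Omega_{\epsilon,\beta})\ge1-3e^{-\alpha h(\epsilon)m}\ \text{ for all }m\in\N\big\},
\]
and define $\rbmax$ in the same way from $\mathring\Omega_{\epsilon,\beta}$. The answer in \cite{HX} involves two constants. Let $|y_{(1)}|\ge\cdots\ge|y_{(m)}|$ be the ordered magnitudes of the entries of $y:=Ax_0$. Then $c_g$ is any positive constant such that
\begin{equation}\label{cg}
c_g\sqrt{\ln(2m/j)}\le\E|y_{(j)}|\qquad\text{for all $m$ and all }1\le j\le m/2,
\end{equation}
and $\epsilon_g:=\max_{x\ge2}\frac{c_g^2\ln(2x)-1}{x-1}>0$. The main theorem of Han and Xu \cite[Theorem~1.1]{HX} consists of the inequalities \eqref{eq:HX} below, under further restrictions on $\epsilon$ that we shall not need.

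\begin{theo}\label{thm:main}
Let $0<\alpha<1$ and $0<\epsilon<\frac{1-\sqrt\alpha}4$. Then both $b=\bmax$ and $b=\rbmax$ satisfy
\begin{equation}\label{eq:main}
\frac{1-\sqrt\alpha}{8}\,\rate\le b<\frac12\,\rate .
\end{equation}
In particular,
\begin{equation}\label{eq:HX}
\frac{1-\sqrt\alpha}{32}\,\rate<\bmax<\frac{2+2\epsilon_g}{c_g^2\epsilon_g}\,\rate,
\qquad
\frac{1-\sqrt\alpha}{32}\,\rate<\rbmax<\frac1{4c_g^2}\,\rate .
\end{equation}
\end{theo}

The estimates behind Theorem~\ref{thm:main} are precise enough to give the asymptotic constant.

\begin{coro}\label{cor:sharp}
For each fixed $0<\alpha<1$, both $\bmax$ and $\rbmax$ are $\big(\frac{1-\sqrt\alpha}2+o(1)\big)\epsilon/\ln\frac1\epsilon$ as $\epsilon\to0^+$.
\end{coro}

Let us compare our argument with earlier work. The proof in \cite{HX} develops a method of Voroninski and Xu \cite{VX}, parts of which Lu \cite{Lu} later adapted to Bernoulli matrices. It sorts the entries of $y$, which makes them dependent. It then needs Gaussian concentration for Lipschitz functions, moment estimates for order statistics, the existence of $c_g$ from \cite{GLSW}, and both real branches of the Lambert $W$ function. We use none of these. For the lower bound we cap each $y_j^2$ at a fixed level, so that one sum of independent terms controls all admissible sets. For the upper bound we erase the entries above a fixed level.

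Replacing trimming by truncation is a known device. The inequality \eqref{eq:trunc} that we use is one half of the variational formula of Rockafellar and Uryasev \cite{RU} for conditional value-at-risk; see Brown \cite{B} for deviation bounds in that setting. It appears for trimmed sums in Oliveira and Rico \cite[Section~3.2]{OR}, following Lugosi and Mendelson \cite{LM}. The order $\beta\ln\frac1\beta$ for the effect of deletions on a Gaussian second moment is also familiar in robust statistics \cite{DKK}. The step that yields the constants required here is \eqref{eq:mgf}. It shows that truncation shifts the chi-squared lower-tail bound without weakening its exponent, so the erased entries need no tail estimate of their own.

Next we consider Problem 2. Let $\theta^{\max}_\beta$ be the supremum of those $\theta\ge0$ for which there is $\alpha>0$ such that
\[
\PP\big\{\tfrac1{|T|}\|A_Tx_0\|^2\ge\theta\ \text{ for all admissible }T\big\}\ge1-e^{-\alpha m}\qquad\text{for all }m\in\N.
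\]
Let $\omega^{\min}_\beta$ be the infimum of those $\omega\ge0$ for which the same holds with ``$\le\omega$'' in place of ``$\ge\theta$''. Replacing $\frac1{|T|}$ by $\frac1m$ defines $\mathring\theta^{\max}_\beta$ and $\mathring\omega^{\min}_\beta$. We write $\mathring\omega^{=}_\beta$ for the variant of $\mathring\omega^{\min}_\beta$ in which only sets with $|T^c|=\lfloor\beta m\rfloor$ are allowed. Finally, for $g\sim\cN(0,1)$, define the functions $q$ and $G$ by
\[
\PP\{|g|\le q(u)\}=u,\qquad G(p):=\int_0^pq(u)^2\,du=\E\big[g^2;\,|g|\le q(p)\big].
\]

\begin{theo}\label{thm:beta}
For $0<\beta<1$,
\begin{equation}\label{eq:exact}
\mathring\theta^{\max}_\beta=(1-\beta)\theta^{\max}_\beta=G(1-\beta),\qquad
\mathring\omega^{=}_\beta=(1-\beta)\omega^{\min}_\beta=1-G(\beta),\qquad
\mathring\omega^{\min}_\beta=1 .
\end{equation}
Consequently,
\begin{align}
\frac\pi6(1-\beta)^2&\le\theta^{\max}_\beta\le\min\Big(\frac\pi2\Big(\ln\frac1\beta\Big)^2,1\Big),\label{eq:theta}\\
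\max\Big(c_g^2\ln\frac2{1-\beta},\frac\pi2\beta^2\Big)&\le\omega^{\min}_\beta\le2\ln\frac e{1-\beta}.\label{eq:omega}
\end{align}
\end{theo}

This gives seven of the eight inequalities in \cite[Theorem~1.4]{HX}. The remaining one, $\mathring\omega^{\min}_\beta\le2(1-\beta)\ln\frac e{1-\beta}$, is false as stated for $\beta$ near $1$, because the full set of rows is admissible. The argument in \cite{HX} actually treats $\mathring\omega^{=}_\beta$, and for that quantity the inequality follows from \eqref{eq:exact} and \eqref{eq:omega}. Integrals of the quantile function are the classical limits of trimmed means \cite{S}. The constant $G(p)$ and the cutoff formula for trimmed sums also occur in the study of least singular values of row submatrices; see \cite[Section~7]{CS}.

Section~2 collects a few elementary facts, and Section~3 proves Theorem~\ref{thm:main}. The last two sections, which are not needed for that theorem, prove Theorem~\ref{thm:beta} and Corollary~\ref{cor:sharp}.

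\section{Auxiliary Results}

The entries of $y=Ax_0$ are i.i.d.\ $\cN(0,1)$. We write $y_T:=A_Tx_0$. A term capped at $\tau\ge0$ contributes at most $\tau$ to a sum, so for every $T$,
\begin{equation}\label{eq:trunc}
\|y_T\|^2\ge\sum_{j=1}^m\min(y_j^2,\tau)-\tau|T^c| .
\end{equation}

We recall two standard tail bounds. For $t>0$, dropping either term of the exponent in the integral below gives
\begin{equation}\label{eq:tail}
\Psi(t):=\PP\{|g|>t\}=\sqrt{\tfrac2\pi}\,e^{-t^2/2}\int_0^\infty e^{-ts-s^2/2}\,ds\le e^{-t^2/2}\min\Big(1,\tfrac1t\sqrt{\tfrac2\pi}\Big).
\end{equation}
Also $\E e^{\lambda g^2}=(1-2\lambda)^{-1/2}$ for $\lambda<\frac12$. For $0<\eta<1$, Markov's inequality with $\lambda=\frac\eta{2+2\eta}$, together with $\ln(1+\eta)\le\eta-\frac{\eta^2}2+\frac{\eta^3}3$, gives
\begin{equation}\label{eq:chi}
\PP\{\|y\|^2>(1+\eta)m\}\le\big((1+\eta)e^{-\eta}\big)^{m/2}\le e^{-h(\eta)m}.
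\end{equation}

The following lemma serves only to compare our constants with those of \cite{HX}.

\begin{lem}\label{lem:cg}
If $c_g>0$ satisfies \eqref{cg}, then $c_g^2\ln\frac2{1-u}\le q(u)^2$ for $\frac12\le u<1$. In particular, $c_g^2<\frac12$.
\end{lem}

\begin{proof}
Take $j=\lfloor(1-u)m\rfloor$ and let $m\to\infty$. By the law of large numbers, the fraction of entries of $y$ with magnitude above $t$ tends to $\Psi(t)$ for each $t$. Hence $|y_{(j)}|\to q(u)$ in probability. The second moments $\E y_{(j)}^2\le\E\|y\|^2/j=m/j$ are bounded, so $\E|y_{(j)}|\to q(u)$, and we may pass to the limit in \eqref{cg}. For $u=\frac12$ we get $c_g^2\ln4\le q(\frac12)^2=(0.674\ldots)^2<\frac12$.
\end{proof}

\section{Arbitrary Erasure of Rows for a Small Distortion $\epsilon$}

In this section we prove one lower bound and one upper bound, each valid for both normalizations, and deduce Theorem~\ref{thm:main}.

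\subsection{A lower bound for the erasure ratio}

\begin{theo}\label{thm:lower}
Let $0<\alpha,\epsilon<1$ and $0<\beta\le\frac12$ satisfy
\begin{equation}\label{eq:cond}
2\beta\ln\frac e\beta\le(1-\sqrt\alpha)\epsilon .
\end{equation}
Then $\PP(\Omega_{\epsilon,\beta}\cap\mathring\Omega_{\epsilon,\beta})\ge1-2e^{-\alpha h(\epsilon)m}$ for all $m\in\N$.
\end{theo}

\begin{proof}
Put $\eta:=\sqrt\alpha\,\epsilon$, $\tau:=2\ln\frac1\beta>1$ and $z_j:=\min(y_j^2,\tau)$. By \eqref{eq:tail},
\[
\E(y_j^2-z_j)=\int_\tau^\infty\PP\{g^2>s\}\,ds\le\int_\tau^\infty e^{-s/2}\,ds=2\beta .
\]
For $\lambda>0$, the function $u\mapsto e^{\lambda(1-u)}$ is $\lambda$-Lipschitz on $[1,\infty)$, and $z_j$ differs from $y_j^2$ only when both lie in that interval. Therefore
\begin{equation}\label{eq:mgf}
\E e^{\lambda(1-z_j)}\le\E e^{\lambda(1-y_j^2)}+2\beta\lambda
=\frac{e^\lambda}{\sqrt{1+2\lambda}}+2\beta\lambda
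\le e^{\lambda^2}+2\beta\lambda\le e^{\lambda^2+2\beta\lambda},
\end{equation}
where we used $\ln(1+2\lambda)\ge2\lambda-2\lambda^2$. Markov's inequality with $\lambda=\eta/2$ now gives
\[
\PP\Big\{\sum_{j=1}^m(1-z_j)>(\eta+2\beta)m\Big\}\le e^{(\lambda^2-\lambda\eta)m}=e^{-\eta^2m/4}.
\]
Note that $\eta^2/4\ge h(\eta)\ge\alpha h(\epsilon)$. By the last display and \eqref{eq:chi}, with probability at least $1-2e^{-\alpha h(\epsilon)m}$ we have both $\sum_jz_j\ge(1-\eta-2\beta)m$ and $\|y\|^2\le(1+\eta)m$.

Condition \eqref{eq:cond} says that $\eta+2\beta+\tau\beta\le\epsilon$. On the above event, every admissible $T$ therefore satisfies
\begin{align*}
\|y_T\|^2&\ge(1-\eta-2\beta-\tau\beta)m\ge(1-\epsilon)m\qquad\text{by \eqref{eq:trunc}},\\
\|y_T\|^2&\le(1+\epsilon-2\beta)m\le(1+\epsilon)(1-\beta)m\le(1+\epsilon)|T| .
\end{align*}
Since $|T|\le m$, both $\Omega_{\epsilon,\beta}$ and $\mathring\Omega_{\epsilon,\beta}$ occur.
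\end{proof}

\subsection{An upper bound for the erasure ratio}

Both events fail when $y$ belongs to
\[
B_{\epsilon,\beta}:=\big\{v\in\R^m:\ \|v_T\|^2<(1-\epsilon)|T|\ \text{ for some admissible }T\big\}.
\]

\begin{theo}\label{thm:upper}
For $0<\epsilon<\frac14$, there is $p<\epsilon/(2\ln\frac1\epsilon)$ such that $\PP\{y\in B_{\epsilon,\beta}\}\to1$ as $m\to\infty$ for every $\beta\in(p,1)$.
\end{theo}

\begin{proof}
Put $L:=\ln\frac1\epsilon>1$ and $f(t):=\sqrt{2/\pi}\,te^{-t^2/2}$. Since $f(\sqrt{2L})=2\epsilon\sqrt{L/\pi}>\epsilon$ and $f$ vanishes at infinity, there is $t>\sqrt{2L}$ with $f(t)=\epsilon$. By \eqref{eq:tail},
\[
p:=\Psi(t)\le\frac{f(t)}{t^2}<\frac\epsilon{2L}.
\]
Keep the rows in $T:=\{j:|y_j|\le t\}$. The law of large numbers and an integration by parts give, in probability,
\[
\frac{|T|}m\to1-p,\qquad
\frac{\|y_T\|^2}m\to\sqrt{\frac2\pi}\int_0^ts^2e^{-s^2/2}\,ds=1-p-f(t)=1-p-\epsilon .
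\]
Thus $|T^c|/m\to p<\beta$ and $\|y_T\|^2/|T|\to1-\frac\epsilon{1-p}<1-\epsilon$, which proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $L:=\ln\frac1\epsilon$ and $\beta:=(1-\sqrt\alpha)\epsilon/(8L)<\frac12$. From $1-\sqrt\alpha>4\epsilon$ and $eL\le1/\epsilon$ we get
\[
\frac e\beta<\frac{2eL}{\epsilon^2}\le\frac2{\epsilon^3}<\frac1{\epsilon^4},\qquad\text{so}\qquad
2\beta\ln\frac e\beta<8\beta L=(1-\sqrt\alpha)\epsilon .
\]
Theorem~\ref{thm:lower} gives the lower bound in \eqref{eq:main}.

For any erasure ratio above the number $p$ of Theorem~\ref{thm:upper}, the probabilities of both events tend to $0$, whereas $1-3e^{-\alpha h(\epsilon)m}\to1$. Hence $b\le p<\epsilon/(2L)$, which is the upper bound.

Finally, \eqref{eq:HX} follows from \eqref{eq:main}, because $\frac12<\frac1{4c_g^2}<\frac{2+2\epsilon_g}{c_g^2\epsilon_g}$ by Lemma~\ref{lem:cg}.
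\end{proof}

\section{Arbitrary Erasure of Rows for a Given Ratio $\beta$}

In this section we apply the same two devices, capping and erasing at a fixed level, to Problem~2.

\subsection{The sum of the smallest squares}

We say that $X_m\to x$ \emph{exponentially} if for every $\delta>0$ there is $c>0$ such that $\PP\{|X_m-x|>\delta\}\le e^{-cm}$ for all large $m$. Such limits may be added, and multiplied by convergent deterministic sequences. If $\phi$ is bounded or $\phi(s)=s^2$, then $\frac1m\sum_j\phi(y_j)\to\E\phi(g)$ exponentially. This follows from Markov's inequality, since $\E e^{\lambda(\pm(\phi(g)-\E\phi(g))-\delta)}<1$ for small $\lambda>0$.

Let $S_k:=\min_{|T|=k}\|y_T\|^2$ for $1\le k\le m$, and $S_0:=0$.

\begin{lem}\label{lem:trim}
If $k/m\to p\in(0,1)$, then $S_k/m\to G(p)$ exponentially.
\end{lem}

\begin{proof}
All random limits in this proof are exponential. By \eqref{eq:trunc} with $\tau=q(p)^2$,
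\[
\frac{S_k}m\ge\frac1m\sum_{j=1}^m\min(y_j^2,\tau)-\Big(1-\frac km\Big)\tau\ \longrightarrow\ \E\min(g^2,\tau)-(1-p)\tau=G(p).
\]
For the other direction, take $p<p'<1$ and $T:=\{j:|y_j|\le q(p')\}$. Then $|T|/m\to p'$ and $\|y_T\|^2/m\to G(p')$. Outside an event of exponentially small probability we have $|T|\ge k$, and hence $S_k\le\|y_T\|^2$. Since $G(p')$ can be made arbitrarily close to $G(p)$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:beta}}

\begin{proof}[Proof of Theorem~\ref{thm:beta}]
Put $k:=m-\lfloor\beta m\rfloor\ge1$. The average of $y_j^2$ over an admissible set is the mean of the averages over its $k$-element subsets, so the extreme averages are attained with $|T|=k$. Thus the extrema over $T$ in the definitions of $\theta^{\max}_\beta$, $\mathring\theta^{\max}_\beta$, $\omega^{\min}_\beta$, $\mathring\omega^{=}_\beta$ and $\mathring\omega^{\min}_\beta$ are, respectively,
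\[
\frac{S_k}k,\qquad\frac{S_k}m,\qquad\frac{\|y\|^2-S_{m-k}}k,\qquad\frac{\|y\|^2-S_{m-k}}m,\qquad\frac{\|y\|^2}m .
\]
Let $X_m$ be any of these. By Lemma~\ref{lem:trim} and the remarks before it, $X_m$ converges exponentially to the corresponding value $x$ claimed in \eqref{eq:exact}.

If $\theta>x$, then $\PP\{X_m\ge\theta\}\to0$. If $0<\theta<x$, then $\PP\{X_m<\theta\}\le e^{-\alpha m}$ for some $\alpha>0$ and all large $m$. For each of the finitely many remaining $m$ this probability is less than $1$, because $X_m$ is a continuous function of $y$ taking all positive values. After decreasing $\alpha$, the bound therefore holds for every $m$. The same reasoning applies to the events $\{X_m\le\omega\}$. This proves \eqref{eq:exact}.

By \eqref{eq:exact}, $\theta^{\max}_\beta$ and $\omega^{\min}_\beta$ are the averages of $q^2$ over $(0,1-\beta)$ and $(\beta,1)$, respectively. Since $q^2$ is increasing and has average $1$ over $(0,1)$,
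\begin{equation}\label{eq:mono}
\theta^{\max}_\beta\le\min\big(q(1-\beta)^2,1\big),\qquad\omega^{\min}_\beta\ge\max\big(q(\beta)^2,1\big).
\end{equation}
The density $-\Psi'$ of $|g|$ is at most $\sqrt{2/\pi}$. By \eqref{eq:tail} we have $\Psi(t)\le e^{-t^2/2}$, and hence also $-\Psi'/\Psi\ge\sqrt{2/\pi}$. These three facts give, in turn,
\[
q(u)^2\ge\frac\pi2u^2,\qquad q(u)^2\le2\ln\frac1{1-u},\qquad q(u)^2\le\frac\pi2\Big(\ln\frac1{1-u}\Big)^2 .
\]
Averaging the first over $(0,1-\beta)$ gives the lower bound in \eqref{eq:theta}, and averaging the second over $(\beta,1)$ gives the upper bound in \eqref{eq:omega}. Inserting the third and the first into \eqref{eq:mono} gives the upper bound in \eqref{eq:theta} and $\omega^{\min}_\beta\ge\frac\pi2\beta^2$. Lastly, by Lemma~\ref{lem:cg}, $c_g^2\ln\frac2{1-\beta}$ is at most $q(\beta)^2$ if $\beta\ge\frac12$, and at most $\frac12\ln4<1$ otherwise. So \eqref{eq:mono} completes the proof of \eqref{eq:omega}.
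\end{proof}

\section{Proof of the Corollary}

To obtain the exact constant, we combine Theorem~\ref{thm:upper} with the change of measure from Cram\'er's theorem (see \cite[Section~2.2]{DZ}), which here is just a dilation.

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
If $0<c<\frac{1-\sqrt\alpha}2$ and $\beta=c\epsilon/\ln\frac1\epsilon$, then $2\beta\ln\frac e\beta=(2c+o(1))\epsilon$. Thus \eqref{eq:cond} holds for small $\epsilon$, and Theorem~\ref{thm:lower} gives the lower estimate.

For the upper estimate, fix $0<a<\sqrt\alpha$ and let $0<\epsilon<\frac14$. Put
\[
\sigma:=\sqrt{1-a\epsilon},\qquad\epsilon':=\frac{(1-a)\epsilon}{1-a\epsilon}<\epsilon,\qquad\beta:=\frac{\epsilon'}{2\ln(1/\epsilon')}.
\]
Then $\sigma^2(1-\epsilon')=1-\epsilon$, so $B_{\epsilon,\beta}=\sigma B_{\epsilon',\beta}$. By Theorem~\ref{thm:upper} and Chebyshev's inequality, with probability tending to $1$ we have $y\in B_{\epsilon',\beta}$ and $\|y\|^2\ge m-m^{2/3}$. A change of variables in the Gaussian integral gives, as $m\to\infty$,
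\[
\PP\{y\in B_{\epsilon,\beta}\}=\sigma^m\,\E\big[e^{(1-\sigma^2)\|y\|^2/2};\ y\in B_{\epsilon',\beta}\big]\ge e^{-rm-o(m)},
\]
where $r:=-\frac12\big(\ln(1-a\epsilon)+a\epsilon\big)=a^2\epsilon^2/4+O(\epsilon^3)$. For small $\epsilon$ we have $r<\alpha h(\epsilon)$, so this probability exceeds $3e^{-\alpha h(\epsilon)m}$ for large $m$. Hence $\bmax$ and $\rbmax$ are at most $\beta=\big(\frac{1-a}2+o(1)\big)\epsilon/\ln\frac1\epsilon$. Letting $a$ increase to $\sqrt\alpha$ finishes the proof.
\end{proof}

\end{document}
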